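\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{enumitem}
\usepackage{algorithm}
\usepackage[noend]{algpseudocode}
\usepackage[colorlinks=true,citecolor=blue,urlcolor=blue]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\eps}{\varepsilon}
\newcommand{\E}{\mathbb{E}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\calP}{\mathcal{P}}
\newcommand{\poly}{\mathrm{poly}}
\newcommand{\val}{\mathrm{val}}
\newcommand{\dens}{\mathrm{dens}}

\title{Deterministic Local Scheduling with Small Packet States\\ Needs Nearly Congestion $\times$ Dilation Steps}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent This paper studies how fast packets can be sent along given paths when each node decides, on its own and without randomness, which packet goes next. For paths with congestion $C$ and dilation $D$, the best schedule takes $O(C+D)$ steps, randomized local rules come within a logarithmic factor of this, and forwarding arbitrary packets takes at most $CD$ steps. The main result is that {\bfseries deterministic} local rules cannot do much better than arbitrary forwarding:

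\begin{quote}
\emph{For every fixed $\eps>0$ and all $C,D\ge 2$ and $s\ge0$, there is a bounded-degree network of size $\poly(CD)$ on which every deterministic local algorithm that writes at most $s$ bits on a packet per hop needs $\Omega((CD)^{1-\eps}/(s+1))$ steps in the worst case.}
\end{quote}

\noindent Here ``local'' means that information travels only on the packets, as they move forward along their paths. Nodes may know the network, read the entire path and timing history of each packet they receive, and use unlimited memory and computation. Earlier lower bounds covered only particular greedy rules, or rules that ignore where a packet is going.

\medskip

\noindent Haeupler, Patel, Roeyskoe, Stein, and Zuzic gave a polylog-competitive deterministic local scheduler for paths drawn from a known polynomial-size domain set. Our result shows that this assumption cannot be dropped. We also determine how the size of the domain affects the completion time. For domains of about $n2^L$ paths in $n$-node networks, with $2\le L\le D$, the best worst-case completion time of a deterministic, local, and stateless algorithm is $D+CL$, up to a factor of $(CL)^{\eps}\poly(\log n)$.
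\end{abstract}

\newpage
\tableofcontents
\newpage

\section{Introduction}

Whenever several packets at a router want the same link, the router must pick one. It has to do so from what it can see, without knowing the traffic elsewhere. We study this decision in its standard form:

\begin{quote}
\emph{A set of packets is placed in a network, each with a path that it must follow. An edge carries at most one packet per time step. Each node chooses what to forward using only the packets that have reached it. How long does it take to deliver them all?}
\end{quote}

The answer is called the \textbf{completion time}. It is at least the \textbf{congestion} $C$, the largest number of paths through an edge, and at least the \textbf{dilation} $D$, the length of a longest path. Leighton, Maggs, and Rao~\cite{LMR94} proved that a schedule of length $O(C+D)$ always exists, and that a local rule based on random delays loses only a logarithmic factor.

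Without randomness, much less is known. Any rule that never leaves an edge idle while a packet waits for it finishes in $CD$ steps. As Haeupler, Patel, Roeyskoe, Stein, and Zuzic~\cite{HPRSZ24} point out, no deterministic local algorithm is known to improve on this by more than polylogarithmic factors. They get around this ``$C\cdot D$ barrier'' by assuming that all paths come from a known \textbf{domain set} of polynomial size, and then achieve $(C+D)\poly(\log n)$. This leaves open whether the same is possible for arbitrary paths.

The known lower bounds do not rule it out. The $\Omega(CD/\log C)$ bound of \cite{LMR94} is for \emph{non-predictive} rules, which ignore the remaining route of a packet. The algorithm of \cite{HPRSZ24} hashes the whole route, so it lies outside this class. We prove that the barrier holds even for algorithms that use the routes in any way they like.

\begin{theorem}\label{thm:main}
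For every $\eps\in(0,1)$ there is a constant $c$ with the following property. For all integers $C,D\ge2$ and $s\ge0$, there is a leveled network $G$ with at most $(CD)^c$ nodes and with in- and out-degrees at most $2$, such that for every deterministic local scheduling algorithm on $G$ with $s$-bit notes, some set of at most $(CD)^c$ packets with congestion at most $C$ and dilation at most $D$ has completion time at least
\[
\frac{(CD)^{1-\eps}}{c\,(s+1)}.
\]
The same bound holds for the average delivery time of these packets.
\end{theorem}

Here, ``$s$-bit notes'' means that at every hop the forwarding node appends the current time and $s$ bits of its choice to the packet. All later nodes can read everything written so far. Nodes communicate in no other way. The stateless algorithms of \cite{HPRSZ24} are covered by $s=0$, and their algorithms with 1-bit states by $s=1$. Section~\ref{sec:model} gives the formal model.

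\textbf{Consequences for the power of randomization.} Routing consists of path selection and packet scheduling. Deterministic oblivious path selection has long been known to lose a polynomial factor~\cite{KKT91}. Theorem~\ref{thm:main} gives the same conclusion for scheduling.

\begin{corollary}\label{cor:ratio}
There is an absolute constant $\eta>0$ such that, for all large $n$, there is an $n$-node network on which every deterministic local scheduling algorithm with notes of at most $n^\eta$ bits has competitive ratio at least $n^\eta$.
\end{corollary}

The hard networks are leveled and have bounded degree. On such networks a randomized local algorithm needs only $O(C+D+\log n)$ steps with high probability~\cite{LMRR94}. This speed depends on the paths being chosen independently of the random bits: an adversary who sees the bits first faces a deterministic algorithm, and Theorem~\ref{thm:main} applies.

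\textbf{Consequences for domain sets.} The scheduler of \cite{HPRSZ24} pays a factor of $\log|\calP|$ for a domain set $\calP$. The factor comes from a union bound, so one might hope to remove it. We show that it can be removed from the dilation term, and that nearly all of it must stay on the congestion term.

\begin{theorem}\label{thm:domain}
\leavevmode
\begin{enumerate}[label=(\roman*)]
\item Let $\calP$ be any domain set of edge-simple paths in an $n$-node network, where the number of edges and the packet identifiers are at most $\poly(n)$. There is a deterministic, local, and stateless algorithm with completion time $O\big((D+C\log(n|\calP|))\log^2 n\big)$ on every packet set with paths from $\calP$, congestion $C$, and dilation $D$.
\item For every $\eps\in(0,1)$ and all integers $C\ge2$, $D\ge L\ge2$, and $s\ge0$, there are a network with $n\le(CD)^{O_\eps(1)}$ nodes and a domain set $\calP$ of at most $n2^{L+1}$ paths such that every deterministic local algorithm with $s$-bit notes needs $\Omega_\eps\big(D+(CL)^{1-\eps}/(s+1)\big)$ steps on some packet set with paths from $\calP$, congestion at most $C$, and dilation at most $D$.
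\end{enumerate}
\end{theorem}

\textbf{Consequences for job shop scheduling.} Reading edges as machines and packets as jobs, the lower bounds hold for deterministic local dispatching rules with $s$-bit job states. They hold already for unit-length operations, when no job visits a machine twice.

\textbf{Scope.} The lower bounds are information-theoretic, and they allow the algorithm to be tailored to $G$, $C$, and $D$. They do not cover separate control messages, or packets that move backwards or change their paths. In particular, they are consistent with the routing tables of \cite{HPRSZ24}, which choose their own paths. Theorem~\ref{thm:main} gives nothing beyond the trivial bound once $s\ge\min(C,D)$, and we leave open whether such long notes help. Our constant $c$ is doubly exponential in $1/\eps$.

\section{Preliminaries}

\textbf{Networks.} A network is a directed graph $G$ with $n$ nodes and edge set $E$. It is \textbf{leveled} if its nodes have integer levels such that every edge goes up by exactly one level. All paths are edge-simple. An algorithm has \textbf{competitive ratio} at least $\rho$ if, on some packet set, its completion time is at least $\rho$ times that of the best schedule for the same paths.

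\textbf{Notation.} We write $[k]=\{1,\dots,k\}$, and $\log$ is to base $2$. The Hamming distance between strings is $d(\cdot,\cdot)$. The \textbf{density} $\dens(X)$ of a set of strings is the probability that a uniformly random string of the same format lies in $X$.

\textbf{Concentration.} We use the bounded differences inequality~\cite{McD89} in the following form. If $f:\{0,1\}^\nu\to\mathbb{R}$ changes by at most $1$ when one bit is flipped, then for a uniform input and $t\ge0$, each of the events $f\ge\E f+t$ and $f\le\E f-t$ has probability at most $\exp(-2t^2/\nu)$.

\section{Technical contribution}

\textbf{Our contribution: an adversary that commits to all paths in advance.} A non-predictive rule is easy to attack. The adversary waits to see which packets become ready at the same time, sends $C$ of them over one edge, and repeats. We cannot do this, because the algorithm reads the paths from the first step on. Changing the last edge of one path may change every arrival time and undo all collisions arranged so far. Our main technical result, Lemma~\ref{lem:game}, arranges new collisions while keeping the old ones. This section explains it informally.

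\subsection{Proof Overview: The Lower Bound}

Each packet passes through $g$ \textbf{junctions}. A junction is a piece of the network shared by a fixed set of $R\gg C$ packets. Inside it, each packet makes $N$ consecutive choices, called \textbf{labels}, and packets with the same label at the same position share an edge. If $C/2$ packets enter a junction together and share an edge, they are delayed by $\Omega(C)$ steps on average. We call this a \textbf{jam}. We want a constant fraction of all visits to junctions to end in jams. The completion time is then $\Omega(gC)$ and the dilation is about $gN$, so the task is to keep $N$ small.

\textbf{Strategy: keep many instances.} We go through the junctions in order. We maintain a large set of labelings on which the algorithm has suffered many jams and has produced one common \emph{record} of times and notes. Each visit costs $(s+1)\poly(\log n)$ bits of density. This is much less than $N$, so most labels remain essentially free.

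\textbf{Note: a single path may have no freedom.} A node sees up to $C$ paths at once, and its forwarding order can reveal about $C\log C$ bits about them. Given the record and all other paths, a path may therefore be completely determined. So we cannot alter one path at a time. The labelings with a given record also do not form a product set, as they would in two-party communication.

\textbf{Idea: teams that have never met.} We alter the labels of a $1/b$ fraction of all packets at once, where $b$ is a small power of $CD$. These packets are split into \textbf{teams}, and no earlier junction contains members of two teams. Once all other labels are fixed, the record constrains each team separately. A team is large, so it has far more labels than constraints. The next junctions then bring together packets from different teams. To have such teams available again and again, we name packets by binary vectors, place each junction in a subcube, and let the teams be the words of an error-correcting code.

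\textbf{Idea: exchanging labels.} Given its current labels $x$ and a proposal $\omega$, a team swaps as many labels with $\omega$ as the record allows. By concentration of measure, it can almost always swap nearly all of them. We make the swap a bijection, so that it costs no density. Also, every new label is either an old label or a proposed one, which lets us bound the congestion of every edge.

\textbf{Idea: recursion on teams.} Suppose each choice of teams were used for only one junction per packet. The $N$ labels of that junction would have to absorb the constraints from all earlier junctions. This forces $N\ge g$, and the lower bound could not exceed $C\sqrt D$. Instead, we treat the teams as the packets of a smaller construction and run all of it. Each packet takes part in $b$ such runs, and the labels of a whole run absorb the constraints. Then $N$ can be about $b^2(s+1)$, while $h$ levels of recursion give $g=b^h$.

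\subsection{Proof Overview: Large Domain Sets}

For Theorem~\ref{thm:domain}(i), let $L\approx\log(n|\calP|)$. We cut each path into at most $L$ segments and run the weak scheduler of \cite{HPRSZ24} on one segment at a time. Their union bound shows that a packet set can spoil only $O(L)$ of the runs. A spoiled run now wastes about $C+D/L$ steps instead of $C+D$.

\section{Related Work}

\textbf{Randomized local scheduling.} The random-delay algorithm of \cite{LMR94} was improved by Rabani and Tardos~\cite{RT96}, and then by Ostrovsky and Rabani~\cite{OR97}, who reach $O(C+D+\log^{1+\eps}n)$ steps. Leighton, Maggs, Ranade, and Rao~\cite{LMRR94} treat bounded-degree leveled networks, with the number of levels in the role of $D$.

\textbf{Deterministic local scheduling.} The closest earlier result is the $\Omega(CD/\log C)$ lower bound of \cite{LMR94} for non-predictive rules. It is quantitatively a little stronger than ours, for a much smaller class of algorithms. Cidon, Kutten, Mansour, and Peleg~\cite{CKMP95} prove a bound of $\Omega(D\sqrt k+k)$ for several natural greedy rules on $k$ packets. To our knowledge, no superpolylogarithmic lower bound on the competitive ratio was known for general deterministic local rules, even stateless ones. For continuous adversarial arrivals, Andrews, Fern\'andez, Goel, and Zhang~\cite{AFGZ01} give a deterministic distributed scheduler whose delay bound is polynomial in the size of the network.

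\textbf{Communication complexity.} The game in Section~\ref{sec:formal} is a bounded collusion protocol in the sense of Kumar, Meka, and Sahai~\cite{KMS19}: groups of players pool their inputs and write on a blackboard. General lower bounds for such protocols appear in \cite{KMZ20,CGGL20}. We do not use them; our proof depends on being able to choose the groups ourselves. Maintaining a dense set of inputs consistent with a transcript is a standard method, and our use of it is inspired by the simulation theorems of \cite{RM99,GPW15}. Our layouts combine Nisan--Wigderson designs~\cite{NW94} with Gilbert--Varshamov codes. The estimate behind the exchange lemma is a weak form of Kleitman's diameter theorem~\cite{Kle66}.

\textbf{A comparison with \cite{HPRSZ24}.} The question, the notion of a domain set, and the scheduling model that we extend all come from \cite{HPRSZ24}. Theorem~\ref{thm:domain}(i) is a modest refinement of their algorithm, and it reuses their virtual times and their union bound over packet sets. The lower bounds are the main contribution of this paper.

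\section{The Lower Bound for Deterministic Local Scheduling}

Section~\ref{sec:model} defines the model. Section~\ref{sec:formal} introduces an abstract game and states our lemmas about it. Sections~\ref{sec:base} and~\ref{sec:step} prove the main lemma by induction, and Section~\ref{sec:network} deduces Theorem~\ref{thm:main}.

\subsection{Scheduling Model}\label{sec:model}

Each packet has a unique identifier and a path. At time $0$ it is at the first node of its path. In each step $t=1,2,\dots$, every edge may carry one packet whose next edge it is, and that packet arrives at time $t$. Queues are unbounded. The \textbf{delivery time} of a packet is the time at which it reaches the end of its path, or $\infty$ if it never does. The completion time is the largest delivery time.

\begin{definition}[Local Algorithm with $s$-Bit Notes]
Every packet carries its identifier, its whole path, and an initially empty \textbf{log}. When it crosses an edge, its log gains an entry consisting of the current step and $s$ bits chosen by the forwarding node. A deterministic \textbf{local} algorithm gives each node an arbitrary function that selects the packets to forward and the bits to write. The function's inputs are the current step and the packets that have been at the node so far, with everything they carried on arrival.
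\end{definition}

The functions may differ between nodes and may depend on $G$, $C$, $D$, and the domain set. A rewritable $s$-bit packet state is a special case, since the last note can serve as the state. So are rules in which each edge decides separately. As in \cite{HPRSZ24}, an algorithm is \textbf{stateless} if it does not use the logs at all.

\subsection{Formal Results}\label{sec:formal}

Throughout Sections~\ref{sec:formal}--\ref{sec:step}, fix an even $C\ge2$, positive integers $T,N,m$, a finite nonempty set $\Sigma$, and powers of two $b\ge2$ and $R\ge4C(T+1)$.

\textbf{Layouts.} A layout says who meets whom, and in which order.

\begin{definition}[Layout]
A \textbf{layout} of depth $g$ is a finite set $P$ of \textbf{players} with a sequence $J_1,\dots,J_M$ of $R$-element subsets of $P$, called \textbf{junctions}. Every player lies in exactly $g$ junctions, and for each $i$, all members of $J_i$ lie in the same number of junctions before $J_i$.
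\end{definition}

\begin{definition}[Extension]\label{def:ext}
A layout on $P$ is an \textbf{extension} of a layout $(P';J'_1,\dots,J'_{M'})$ if there are an integer $u$ and injections $\iota_1,\dots,\iota_{b^2}:P'\times[u]\to P$ with the following properties.
\begin{itemize}
\item The junction sequence consists of $b^2$ consecutive \textbf{phases}. Phase $t$ lists the sets $\iota_t(J'_i\times\{\kappa\})$ in lexicographic order of $(i,\kappa)\in[M']\times[u]$.
\item Call the sets $\iota_t(\{A\}\times[u])$, for $A\in P'$, the \textbf{teams} of phase $t$. Each junction of a phase before $t$ intersects at most one team of phase $t$.
\end{itemize}
\end{definition}

\begin{lemma}\label{lem:layout}
Suppose $R\le b^{B}$ with $B\ge1$. There are layouts $\Lambda_0,\Lambda_1,\dots$ such that $\Lambda_0$ is a single junction on $R$ players, each $\Lambda_{h+1}$ is an extension of $\Lambda_h$, and $\Lambda_h$ has depth $b^h$ and at most $b^{B_h}$ players, where $B_h$ depends only on $B$ and $h$.
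\end{lemma}

The proof is in Appendix~\ref{sec:deferred}. We fix these layouts from now on.

\textbf{The game.} In the recursion one player stands for many packets, so the game is played on a layout in $w\ge1$ parallel \textbf{lanes}.
\begin{itemize}
\item A \textbf{job} is a pair $(p,a)\in P\times[w]$.
\item A \textbf{meeting} is a pair $(i,a)\in[M]\times[w]$. It consists of the $R$ \textbf{visits} $(i,p,a)$ with $p\in J_i$. We write $V=MRw$ for the number of visits.
\item Each visit has one \textbf{slot} at each \textbf{position} $j\in[N]$. The $R$ slots of a meeting at one position form a \textbf{cell}.
\item A \textbf{labeling} $x$ gives each slot a label in $[m]$. Its restriction to the slots of player $p$, over all junctions and lanes, is $x_p$.
\end{itemize}

\begin{definition}[Protocol]
A \textbf{protocol} consists of the following.
\begin{itemize}
\item Each job has a fixed initial \textbf{clock} in $\{0,\dots,T\}$.
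\item Each player $p$ has a function that maps $x_p$ to another labeling $y_p$ of the same slots, the \textbf{actual labels}. A slot is \textbf{distorted} if $x$ and $y$ differ on it.
\item Each junction $J_i$ has a function that reads $(x_p)_{p\in J_i}$ and all messages of earlier junctions. It outputs a \textbf{message} in $\{0,\dots,T\}\times\Sigma$ for each visit $(i,p,a)$. The first component becomes the clock of job $(p,a)$.
\end{itemize}
\end{definition}

The protocols that come from scheduling algorithms have $y=x$. Distortion is needed only for the induction, where it accounts for proposed labels that a team does not take.

\begin{definition}[Jams and Value]
A \textbf{jam} in a meeting is a set of $C/2$ of its visits whose jobs enter the junction with equal clocks and which all have the same actual label at some common position. The \textbf{value} of the meeting is
\[
C\cdot(\text{maximum number of disjoint jams in it})+\frac2N\cdot(\text{number of its distorted slots}).
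\]
We write $\val(x)$ for the sum of the values of all meetings.
\end{definition}

\begin{definition}[Clean and Tame Meetings]
A meeting is \textbf{clean} under $x$ if in each of its cells the $R$ labels given by $x$ are distinct. It is \textbf{tame} if this holds for all but at most one cell, and no label occurs more than $C$ times in that cell.
\end{definition}

The main lemma says that every protocol has large value on many tame labelings.

\begin{lemma}\label{lem:game}
Let $H\ge1$ be an integer, and put $\delta=1/(32H)$, $\theta_h=1/4-4\delta h$, and $Q=8m(T+1)|\Sigma|$. Consider any protocol on $\Lambda_h$, for $0\le h\le H$, with any number of lanes and $V$ visits. Suppose that
\begin{equation}\label{eq:params}
N\ge 2(H+2)\delta^{-3}b^2\ln Q\qquad\text{and}\qquad m\ge16(H+1)RNV .
\end{equation}
Let each cell be given a set of at most $(H-h)R$ \textbf{forbidden} labels. Then the labelings $x$ that use no forbidden label, make every meeting tame, and satisfy $\val(x)\ge\theta_hV$ have density at least $Q^{-(h+1)V}$.
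\end{lemma}

The induction step uses the following exchange lemma, also proved in Appendix~\ref{sec:deferred}.

\begin{lemma}\label{lem:exchange}
Let $W\subseteq[m]^\nu$ and $\delta\in(0,1)$. There is a bijection $(x,\omega)\mapsto(x',\omega')$ from $W\times[m]^\nu$ to itself such that
\begin{itemize}
\item $x'_e\in\{x_e,\omega_e\}$ for every coordinate $e$, and
\item at most $\exp(-\delta^2\nu/2)\,m^{2\nu}$ pairs are \textbf{exceptional}, meaning that $d(x',\omega)>\delta\nu$.
\end{itemize}
\end{lemma}

\subsection{Jamming a Single Junction}\label{sec:base}

We place collisions at one random position. A player cannot tell from its own labels which position this is, so it can avoid the collisions only by distorting many slots.

\begin{proof}[Proof of Lemma~\ref{lem:game} for $h=0$]
Here $V=Rw$. In each lane, form as many disjoint groups as possible of $C$ jobs with equal initial clocks. At most $(T+1)C\le R/4$ jobs per lane are left over, so there are at least $3V/(4C)$ groups.

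Choose $j\in[N]$ uniformly. At position $j$, give the members of each group one common uniform label. Give every other slot its own uniform label. All these choices are independent. We make at most $NV$ choices of labels, and each is forbidden or equal to another choice in its cell with probability at most $(H+1)R/m$. So by \eqref{eq:params}, with probability at least $15/16$, no forbidden label is used and every meeting is tame.

A group lies within one lane, so it contains at most one job of each player. Hence $x_p$ is uniform and independent of $j$, and the set of distorted slots of $p$ is also independent of $j$. Let $Z$ be the total number of distorted slots, let $Z^*$ be the number at position $j$, and put $Y=Z^*-Z/N$. Then $\E Y=0$ and $Y\ge-V$. Markov's inequality applied to $Y+V$ gives $\Pr[Y\ge V/4]\le4/5$.

A group contains a jam unless more than $C/2$ of its slots at position $j$ are distorted. This excludes at most $2Z^*/C$ groups, so
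\[
\val(x)\ge \frac{3V}4-2Z^*+\frac{2Z}N=\frac{3V}4-2Y .
\]
Therefore $x$ has all three required properties with probability at least $1/5-1/16>1/8$. Fix a value of $j$ for which the conditional probability is at least $1/8$. Given $j$, the labeling is uniform on a set of density at least $m^{-V}$. The required labelings thus have density at least $m^{-V}/8\ge Q^{-V}$.
\end{proof}

\subsection{Jamming a Layout Phase by Phase}\label{sec:step}

\begin{proof}[Proof of Lemma~\ref{lem:game} for $h\ge1$]
Assume the lemma for $h-1$. Let $P'$ be the player set of $\Lambda_{h-1}$, let $K=|P'|$, and let $u$ and $\iota_t$ be as in Definition~\ref{def:ext}. Each phase has $V'=V/b^2$ visits. Within a phase, each of its teams owns $\nu=NV'/K$ slots. Note that $K\le V$.

The \textbf{record} of a junction consists of its messages and the values of its $w$ meetings. It is determined by $(x_p)_{p\in J_i}$ and the earlier messages. We construct sets of labelings $X_0,\dots,X_{b^2}$ with the following properties.
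\begin{enumerate}[label=(\alph*)]
\item No $x\in X_t$ uses a forbidden label. Under each $x\in X_t$, the meetings of phases $1,\dots,t$ are tame and all later meetings are clean.
\item All $x\in X_t$ give the same records in phases $1,\dots,t$, and the values in these records sum to at least $\theta_htV'$.
\item $\dens(X_t)\ge2^{t-1}Q^{-(h+1)tV'}$.
\end{enumerate}
The set $X_{b^2}$ then proves the lemma.

Let $X_0$ contain all labelings that use no forbidden label and make every meeting clean. By a union bound and \eqref{eq:params}, $\dens(X_0)\ge1-NV(H+1)R/m\ge1/2$. Now let $t\ge1$, and let $\rho$ be the common list of records of $X_{t-1}$ in the phases before $t$.

\medskip
\textbf{Step 1: the past constrains each team separately.} Write a labeling as $x=(z,(x^A)_{A\in P'})$. Here $x^A\in[m]^\nu$ labels the phase-$t$ slots of team $A$, and $z$ labels all slots outside phase $t$.

By induction along the junction sequence, $x$ produces $\rho$ if and only if every junction before phase $t$ passes the following test: given its members' labels and the earlier messages \emph{listed in $\rho$}, it produces the record listed in $\rho$. Such a junction intersects at most one team, so its test involves only $z$ and at most one $x^A$.

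Let $W_A(z)\subseteq[m]^\nu$ be the set of $x^A$ that, together with $z$, pass the tests of all earlier junctions that intersect team $A$. If $x$ produces $\rho$, then $x^A\in W_A(z)$ for every $A$. Moreover, replacing each $x^A$ by any element of $W_A(z)$ gives a labeling that still produces $\rho$.

\medskip
\textbf{Step 2: exchange.} For every $z$ and $A$, fix a bijection of $W_A(z)\times[m]^\nu$ as in Lemma~\ref{lem:exchange}. Let $x\in X_{t-1}$, and let $\omega=(\omega^A)_{A\in P'}$ be any labeling of the slots of phase $t$. Apply the bijections to the pairs $(x^A,\omega^A)$ and keep $z$. This gives a pair $(x',\omega')$.

The map $(x,\omega)\mapsto(x',\omega')$ is injective, since $z$ is unchanged and determines the bijections. By Step 1, $x'$ produces $\rho$. For fixed $x$, the labels $x'_p$ of a player $p$ in team $A$ depend only on $\omega^A$.

\medskip
\textbf{Step 3: a protocol for the teams.} Fix $x\in X_{t-1}$. Consider the game on $\Lambda_{h-1}$ with lane set $[u]\times[w]$, and identify its job $(A,(\kappa,a))$ with the job $(\iota_t(A,\kappa),a)$. This identifies its meetings, visits, cells, and slots with those of phase $t$. In particular, it has $V'$ visits and its labelings are the $\omega$ of Step 2. We define a protocol for it that simulates phase $t$ on $x'$.
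\begin{itemize}
\item The initial clocks are the clocks at the start of phase $t$. They are fixed by $\rho$.
\item Player $A$ computes $x'_p$ from $\omega^A$ for each $p$ in its team. It then computes their actual labels in the original protocol and outputs those on the slots of phase $t$.
\item Junction $J'_i$ computes $x'_p$ for all $p$ in the teams $A\in J'_i$. It then outputs the original messages of $\iota_t(J'_i\times\{\kappa\})$ for $\kappa=1,\dots,u$ in turn. Every earlier message it needs is listed in $\rho$, was output by an earlier junction of the new game, or has just been computed.
\end{itemize}
Let $\val'(\omega)$ be the value in this protocol, and let $\val_t(x')$ be the total value of phase $t$ under $x'$ in the original one. The two have the same clocks and the same actual labels, and hence the same jams. They differ only in whether distortion is measured against $\omega$ or against $x'$. By the triangle inequality,
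\begin{equation}\label{eq:triangle}
\val_t(x')\ge\val'(\omega)-\frac2N\sum_{A\in P'}d(x'^A,\omega^A).
\end{equation}

In each cell of the new game, forbid the originally forbidden labels and also the $R$ labels that $x$ uses there. These are at most $(H-h+1)R$ labels, and \eqref{eq:params} holds with $V'$ in place of $V$. Call $(x,\omega)$ \textbf{good} if $\omega$ avoids these labels, makes every meeting tame, and has $\val'(\omega)\ge\theta_{h-1}V'$. We apply the induction hypothesis for each $x\in X_{t-1}$. Among all pairs of a labeling and a phase-$t$ labeling, the good pairs have density at least
\begin{equation}\label{eq:good}
\dens(X_{t-1})\,Q^{-hV'}\ \ge\ \tfrac12\,Q^{-(H+1)V}.
\end{equation}

\medskip
\textbf{Step 4: few exchanges fail.} Discard a good pair if $(x^A,\omega^A)$ is exceptional for at least $\delta K$ teams. In a uniformly random pair, conditioned on $z$, the pairs $(x^A,\omega^A)$ are independent and uniform. Each is exceptional with probability at most $\exp(-\delta^2\nu/2)$. By a union bound over sets of teams, the discarded pairs have density at most
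\[
2^K\exp(-\delta^3K\nu/2)=2^K\exp(-\delta^3NV'/2)\le2^VQ^{-(H+2)V}\le\tfrac14\,Q^{-(H+1)V}.
\]
Here we used \eqref{eq:params}, $V=b^2V'$, and $Q\ge8$. By \eqref{eq:good}, at least half of the good pairs remain.

Let $X'$ be the set of labelings $x'$ that arise from the remaining pairs. The exchange maps these pairs injectively to pairs with first component in $X'$, so
\[
\dens(X')\ge\tfrac12\,\dens(X_{t-1})\,Q^{-hV'}.
\]

Every $x'\in X'$ satisfies (a). Indeed, it equals $x$ outside phase $t$. In a cell of phase $t$, each slot has its label from $x$ or from $\omega$, and neither is originally forbidden. The labels from $x$ are distinct, because the meeting was clean, and $\omega$ avoids them. So a repeated label in $x'$ is repeated at least as often in $\omega$, and the meeting is tame.

For a remaining pair, $\sum_A d(x'^A,\omega^A)\le\delta K\cdot\nu+K\cdot\delta\nu=2\delta NV'$. Hence \eqref{eq:triangle} gives
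\[
\val_t(x')\ge(\theta_{h-1}-4\delta)V'=\theta_hV'.
\]

\medskip
\textbf{Step 5: fix the new records.} The value of a meeting is one of at most $(R+1)(RN+1)\le(2N+2)^R\le m^R$ numbers. Phase $t$ has $V'/R$ meetings and $V'$ messages, so it has at most $(m(T+1)|\Sigma|)^{V'}=(Q/8)^{V'}$ possible lists of records. Let $X_t$ contain the labelings in $X'$ with the most common list. Then (a) and (b) hold, and
\[
\dens(X_t)\ge\frac{8^{V'}}2\,\dens(X_{t-1})\,Q^{-(h+1)V'}\ge2\,\dens(X_{t-1})\,Q^{-(h+1)V'},
\]
which gives (c).
\end{proof}

\subsection{From the Game to a Network}\label{sec:network}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Rounding $C$ down costs only a constant factor, so assume that $C$ is even.

\medskip
\textbf{Parameters.} Put $T=CD\ge4$, $H=\lceil4/\eps\rceil$, and $b=2^{\lceil(\eps/4)\log T\rceil}$. Then $T^{\eps/4}\le b\le2T^{\eps/4}$ and $b^H\ge D$. Let $R$ be the least power of two that is at least $4C(T+1)$. Since $R\le T^4\le b^{16/\eps}$, Lemma~\ref{lem:layout} shows that each of $\Lambda_0,\dots,\Lambda_H$ has at most $k$ players, for some $k=T^{O_\eps(1)}$. Let $m$ be the least power of two that is at least $16(H+1)RkD$. Set
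\[
\lambda=2\log m+2\log R+1,\qquad \Sigma=[D]\times\big(([T]\times\{0,1\}^s)\cup\{\bot\}\big)^{\lambda}.
\]
With $\delta$ and $Q$ as in Lemma~\ref{lem:game}, let $N=\lceil2(H+2)\delta^{-3}b^2\ln Q\rceil$. We have $\lambda=O_\eps(\log T)$ and $\ln Q=O_\eps((s+1)\log^2T)$, so
\begin{equation}\label{eq:loss}
bN\lambda=O_\eps\big((s+1)\,T^{3\eps/4}\log^3T\big)=O_\eps\big((s+1)\,T^\eps\big).
\end{equation}

If $D<N\lambda$, take a single edge with $C$ packets. Their average delivery time exceeds $C/2>CD/(2N\lambda)$, and we are done by \eqref{eq:loss}. Otherwise, let $h$ be the largest integer with $b^hN\lambda\le D$. Then $0\le h\le H$. We use the layout $\Lambda_h$, with player set $P$ and depth
\[
g=b^h>\frac{D}{bN\lambda},
\]
and with a single lane. It has $V=g|P|$ visits. Since $NV\le Dk$, both conditions in \eqref{eq:params} hold.

\medskip
\textbf{The network.} For each cell $(i,j)$ and label $\alpha\in[m]$, create a \textbf{bottleneck}. It consists of a complete binary tree directed towards its root, a central edge out of that root, and a complete binary tree directed away from the end of that edge. Both trees have $R$ leaves, indexed by $J_i$.

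For each player $p$, create private nodes $v_{p,0},\dots,v_{p,gN}$. Order the slots of $p$ by junction and then by position, and suppose that its $r$-th slot is in cell $(i,j)$. Attach a private complete binary tree with $m$ leaves directed away from $v_{p,r-1}$, and another directed towards $v_{p,r}$. For each $\alpha$, identify leaf $\alpha$ of the first tree with entry leaf $p$ of bottleneck $(i,j,\alpha)$, and leaf $\alpha$ of the second tree with its exit leaf $p$.

All in- and out-degrees are at most $2$, and there are $O(mNV)=T^{O_\eps(1)}$ nodes. All slots of a cell have the same index $r$, by the definition of a layout. So the network is leveled, with $v_{p,r}$ on level $r\lambda$.

There is one packet per player, with fixed identifiers $1,\dots,|P|$. Given a labeling $x$, packet $p$ travels from $v_{p,0}$ to $v_{p,gN}$, and in each slot it uses the bottleneck named by its label. The dilation is $gN\lambda\le D$. Two packets share a node only if they have the same label in some cell. If every meeting is tame, the congestion is at most $C$.

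\medskip
\textbf{The protocol.} Fix a deterministic local algorithm with $s$-bit notes, and observe it up to time $T$. A packet \emph{enters} its $r$-th junction on reaching $v_{p,(r-1)N}$ and \emph{leaves} it on reaching $v_{p,rN}$. We define a protocol with $y=x$ and all initial clocks $0$. Let $j_i$ be the first position at which $J_i$ has a repeated label, or $1$ if there is none. The intended message for the visit of $p$ to $J_i$ consists of
\begin{itemize}
\item the minimum of $T$ and the time at which $p$ leaves $J_i$, and
\item the position $j_i$, and the $\lambda$ log entries that $p$ receives in its slot in cell $(i,j_i)$, with $\bot$ for each edge not crossed by time $T$.
\end{itemize}
Since $N\le D$, the second item lies in $\Sigma$.

Suppose that every meeting is tame. In a slot of $J_i$ at a position other than $j_i$, packet $p$ passes only nodes that no other packet ever visits. What these nodes do is determined by what $p$ carries. Hence the log of $p$ up to time $T$ can be rebuilt, slot by slot, from $x_p$ and the messages of its visits. Furthermore, the paths of the members of $J_i$ and their logs on entering determine everything that happens to them inside $J_i$, because no other packet visits those nodes.

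So we let junction $J_i$ rebuild its members' logs from the earlier messages in this way, simulate the algorithm inside $J_i$ up to time $T$, and output the resulting messages. If a rebuilt log is malformed, it outputs fixed default messages. This defines a protocol on all labelings. By induction on $i$, it outputs the intended messages whenever every meeting is tame.

\medskip
\textbf{The delay.} Apply Lemma~\ref{lem:game} with no forbidden labels. It gives a labeling in which every meeting is tame and $\val(x)\ge\theta_hV\ge V/8$. Nothing is distorted, so there are at least $V/(8C)$ jams, no two sharing a visit.

Charge the members of each jam the amounts $1,2,\dots,C/2$. If their common clock is below $T$, they enter the junction at the same time and must all cross one central edge. Charge them in the order in which they cross it, with any that never do placed last. Each then spends at least as many steps in the junction as it is charged. If the common clock is $T$, use any order.

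The total charge of a packet is at most $gC/2\le T$. If one of its jams has clock $T$, its delivery time is at least $T$. Otherwise, each of its charges is covered by time spent in a different junction. In both cases its delivery time is at least its total charge. Each jam is charged at least $C^2/8$ in total, so the average delivery time is at least
\[
\frac1{|P|}\cdot\frac V{8C}\cdot\frac{C^2}8=\frac{gC}{64}>\frac{CD}{64\,bN\lambda}.
\]
By \eqref{eq:loss}, this proves the theorem for a large enough $c$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:ratio}]
Let $c$ be the constant for $\eps=1/8$. Take $C=D=\lfloor n^{1/(2c)}\rfloor$ and $s=\lfloor D^{1/4}\rfloor$, and pad the network to $n$ nodes. Theorem~\ref{thm:main} gives completion time $\Omega(D^{3/2})$, while the best schedule has length $O(D)$ by \cite{LMR94}. So $\eta=1/(10c)$ works for large $n$.
\end{proof}

\section{Scheduling on Large Domain Sets}

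In this section we prove Theorem~\ref{thm:domain}.

\subsection{The Scheduling Algorithm}

Let the identifiers lie in $[I]$, where $2\le I\le\poly(n)$, and put $L=\lceil\log(I|\calP|)\rceil$. The algorithm tries segment lengths $\Delta=2,4,8,\dots$ up to $2\max(I,|E|)$. Choose $q=O(\log n)$ such that $q!\ge2\Delta|E|\cdot2^{16q}$ for all these $\Delta$.

For each $\Delta$, the algorithm has a fixed table of $12L$ functions $f:[I]\to\{0,\dots,\Delta-1\}$. It cuts every path into \textbf{segments} of $\Delta$ edges, the last possibly shorter. Number the edges of a path from $0$. The \textbf{virtual time} of a packet at edge number $i$ of its path is $f(\text{identifier})+(i\bmod\Delta)$.

\begin{algorithm}[h]
\caption{Segmented stateless scheduler at an edge $e$}
\label{alg:seg}
\begin{algorithmic}[1]
\For{$\Delta=2,4,8,\dots$}
\For{each of $\lceil\log I\rceil+1$ epochs}
\For{each $f$ in the table for $\Delta$} \Comment{one \emph{sweep}}
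\For{$\tau=0,\dots,2\Delta-1$}
\For{$q$ time steps}
\State Let $U$ be the set of packets waiting at $e$ with virtual time $\tau$
\If{$1\le|U|\le q$}
\State Forward the packet of $U$ with the least identifier
\EndIf
\EndFor
\EndFor
\EndFor
\EndFor
\EndFor
\end{algorithmic}
\end{algorithm}

The loop variables of Algorithm~\ref{alg:seg} are functions of the current step, so it is local and stateless.

A \textbf{bundle} for $f$ is a set of $q$ packets whose paths share an edge at which they all have the same virtual time. We call $f$ \textbf{bad} for a set of $k$ packets if the set contains $\lceil k/(8q)\rceil$ disjoint bundles. This depends only on identifiers and paths, not on where the packets currently are.

\begin{lemma}\label{lem:table}
For each $\Delta$ there is a table of $12L$ functions such that, for every nonempty packet set with paths from $\calP$ and congestion at most $\Delta$, fewer than $8L$ of them are bad.
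\end{lemma}

\begin{proof}
Choose the functions uniformly and independently, and fix a set of $k$ packets. A bundle is specified by an edge, a virtual time, and $q$ packets through that edge. Each such choice occurs with probability at most $\Delta^{-q}$, and choices with disjoint sets of packets occur independently. So one function is bad with probability at most
\[
\left(|E|\cdot2\Delta\cdot\binom\Delta q\Delta^{-q}\right)^{\lceil k/(8q)\rceil}\le\left(2^{-16q}\right)^{k/(8q)}=2^{-2k}.
\]
The probability that at least $8L$ functions are bad is at most $2^{12L}2^{-16kL}\le2^{-4kL}$. There are at most $2^{kL}$ packet sets of size $k$, and $\sum_{k\ge1}2^{-3kL}<1$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:domain}(i)]
Use the tables of Lemma~\ref{lem:table}, and consider one sweep. A packet forwarded at virtual time $\tau$ is delivered, or gets virtual time $\tau+1$, or starts a new segment with virtual time $\tau-\Delta+1<\tau$. So no packet joins a set $U$ during the $q$ steps for $\tau$. If $|U|\le q$ at the start of these steps, all of $U$ is forwarded. Otherwise none of it is, and we call these packets \emph{blocked}. A blocked packet takes no further part in the sweep. Every undelivered packet that is never blocked finishes its current segment.

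Now let $\Delta$ be the first segment length that is at least $\max(C,D/L)$. Each path then has at most $L$ segments. Consider an epoch that starts with $k\ge1$ undelivered packets. Packets are blocked in disjoint sets of size greater than $q$, and disjoint bundles cover at least half of each such set. So if $f$ is not bad for the $k$ packets, its sweep blocks fewer than $k/4$ of them. By Lemma~\ref{lem:table}, more than $4L$ sweeps of the epoch are of this kind.

Suppose that more than $k/2$ packets are undelivered at the end of the epoch. Then each of these sweeps finishes more than $k/4$ segments. That makes more than $kL$ segments, which is impossible. So every epoch halves the number of undelivered packets, and $\lceil\log I\rceil+1$ epochs deliver them all.

The time spent up to and including this $\Delta$ is $O(\log I\cdot L\cdot\Delta\cdot q)=O((D+CL)\log^2n)$, and $L=O(\log(n|\calP|))$.
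\end{proof}

\subsection{The Nearly Matching Lower Bound}

\begin{proof}[Proof of Theorem~\ref{thm:domain}(ii)]
Take the network of Theorem~\ref{thm:main} for congestion $C$ and dilation $L$, and add a disjoint directed path with $D$ edges. Let $\calP$ consist of this path and all paths with between $1$ and $L$ edges. Out-degrees are at most $2$, so $|\calP|\le n2^{L+1}$.

Restricted to the first part of the network, any local algorithm is again a local algorithm. Theorem~\ref{thm:main} gives a packet set there that takes $\Omega_\eps((CL)^{1-\eps}/(s+1))$ steps. One more packet on the added path takes at least $D$ steps and does not affect the others.
\end{proof}

\begin{thebibliography}{HPRSZ24}
\bibitem[AFGZ01]{AFGZ01} M.~Andrews, A.~Fern\'andez, A.~Goel, and L.~Zhang. Source routing and scheduling in packet networks. In \emph{FOCS}, 2001. arXiv:cs/0203030.
\bibitem[CGGL20]{CGGL20} E.~Chattopadhyay, J.~Goodman, V.~Goyal, and X.~Li. Leakage-resilient extractors and secret-sharing against bounded collusion protocols. ECCC TR20-060, 2020.
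\bibitem[CKMP95]{CKMP95} I.~Cidon, S.~Kutten, Y.~Mansour, and D.~Peleg. Greedy packet scheduling. \emph{SIAM Journal on Computing}, 24(1), 1995.
\bibitem[GPW15]{GPW15} M.~G\"o\"os, T.~Pitassi, and T.~Watson. Deterministic communication vs.\ partition number. In \emph{FOCS}, 2015.
\bibitem[HPRSZ24]{HPRSZ24} B.~Haeupler, S.~Patel, A.~Roeyskoe, C.~Stein, and G.~Zuzic. Polylog-competitive deterministic local routing and scheduling. In \emph{STOC}, 2024. arXiv:2403.07410.
\bibitem[KKT91]{KKT91} C.~Kaklamanis, D.~Krizanc, and T.~Tsantilas. Tight bounds for oblivious routing in the hypercube. \emph{Mathematical Systems Theory}, 24, 1991.
\bibitem[Kle66]{Kle66} D.~J. Kleitman. On a combinatorial conjecture of Erd\H{o}s. \emph{Journal of Combinatorial Theory}, 1, 1966.
\bibitem[KMS19]{KMS19} A.~Kumar, R.~Meka, and A.~Sahai. Leakage-resilient secret sharing against colluding parties. In \emph{FOCS}, 2019.
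\bibitem[KMZ20]{KMZ20} A.~Kumar, R.~Meka, and D.~Zuckerman. Bounded collusion protocols, cylinder-intersection extractors and leakage-resilient secret sharing. ECCC TR20-055, 2020.
\bibitem[LMR94]{LMR94} F.~T. Leighton, B.~M. Maggs, and S.~B. Rao. Packet routing and job-shop scheduling in $O(\text{congestion}+\text{dilation})$ steps. \emph{Combinatorica}, 14(2), 1994.
\bibitem[LMRR94]{LMRR94} F.~T. Leighton, B.~M. Maggs, A.~G. Ranade, and S.~B. Rao. Randomized routing and sorting on fixed-connection networks. \emph{Journal of Algorithms}, 17(1), 1994.
\bibitem[McD89]{McD89} C.~McDiarmid. On the method of bounded differences. In \emph{Surveys in Combinatorics}, 1989.
\bibitem[NW94]{NW94} N.~Nisan and A.~Wigderson. Hardness vs.\ randomness. \emph{Journal of Computer and System Sciences}, 49(2), 1994.
\bibitem[OR97]{OR97} R.~Ostrovsky and Y.~Rabani. Universal $O(\text{congestion}+\text{dilation}+\log^{1+\eps}N)$ local control packet switching algorithms. In \emph{STOC}, 1997.
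\bibitem[RM99]{RM99} R.~Raz and P.~McKenzie. Separation of the monotone NC hierarchy. \emph{Combinatorica}, 19(3), 1999.
\bibitem[RT96]{RT96} Y.~Rabani and \'E.~Tardos. Distributed packet switching in arbitrary networks. In \emph{STOC}, 1996.
\end{thebibliography}

\appendix

\section{Deferred Proofs}\label{sec:deferred}

\begin{proof}[Proof of Lemma~\ref{lem:layout}]
Write $b=2^\beta$. Let $(P';J'_1,\dots,J'_{M'})$ be a layout of depth $g'$ with $|P'|=2^r$, where $1\le r\le B\beta$. We build an extension of depth $bg'$ with $2^{r'}$ players, where $r'=O(B^7\beta)$. The lemma follows by iterating, starting from $\Lambda_0$.

Let $\ell=r+\beta$. Let $\gamma\in(0,1/2)$ satisfy $\mathrm{H}_2(\gamma)=\beta/\ell$, where $\mathrm{H}_2$ is the binary entropy function. The standard bounds $\mathrm{H}_2(\gamma)\le2\sqrt\gamma$ and $\mathrm{H}_2(\gamma)\le\gamma\log(3/\gamma)$ give
\[
\gamma\ge\frac1{4(B+1)^2}\qquad\text{and}\qquad b\le(3/\gamma)^{\gamma\ell}.
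\]

\textbf{A code.} At most $2^{\mathrm{H}_2(\gamma)\ell}=b$ vectors in $\F_2^\ell$ have weight at most $\gamma\ell$, and one of them is zero. A fixed nonzero vector lies in the kernel of a uniform $\beta\times\ell$ matrix with probability $1/b$. So some such kernel contains no nonzero vector of weight at most $\gamma\ell$. Let $\Gamma$ be an $r$-dimensional subspace of this kernel. It has $b$ cosets, each of size $|P'|$. Distinct vectors in the same coset differ in more than $\gamma\ell$ coordinates.

\textbf{A design.} Let $q=\lceil(3/\gamma)^3\rceil$ and $k=\lfloor\gamma\ell\rfloor+1$. Let $S_1,\dots,S_b\subseteq[\ell]\times[q]$ be the graphs of independent uniform functions from $[\ell]$ to $[q]$. Two given sets share at least $k$ elements with probability at most
\[
\binom\ell kq^{-k}\le\left(\frac3{\gamma q}\right)^k\le(\gamma/3)^{2\gamma\ell}\le b^{-2}.
\]
There are fewer than $b^2$ pairs. So we can fix sets $S_1,\dots,S_b$ of size $\ell$, any two of which share at most $\gamma\ell$ elements.

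\textbf{The extension.} Let $P=\F_2^{[\ell]\times[q]}$, so that $r'=\ell q=O(B^7\beta)$. There is one phase for each $\sigma\in[b]$ and each coset of $\Gamma$, and the phases are ordered by $\sigma$. In such a phase, identify $P'$ with the coset, viewed as a set of vectors on $S_\sigma$. Identify $[u]$ with the set of all vectors on the complement of $S_\sigma$. The injection of the phase maps $(A,\kappa)$ to the vector that equals $A$ on $S_\sigma$ and $\kappa$ elsewhere.

For fixed $\sigma$, the images of the $b$ injections partition $P$. So every player lies in $bg'$ junctions. Each member of a copy of $J'_i$ with index $\sigma$ lies in $(\sigma-1)g'$ junctions of earlier phases. Within its own phase, it lies in as many earlier junctions as the members of $J'_i$ do in the given layout. Hence we have a layout of depth $bg'$.

It remains to check the condition on teams. Consider a phase with index $\sigma$, and a junction $J$ of an earlier phase with index $\sigma'$. If $\sigma'=\sigma$, the two phases use different cosets, and $J$ meets no team. If $\sigma'\ne\sigma$, any two members of $J$ agree outside $S_{\sigma'}$, so they differ in at most $|S_\sigma\cap S_{\sigma'}|\le\gamma\ell$ coordinates of $S_\sigma$. Members of different teams differ in more than $\gamma\ell$ coordinates of $S_\sigma$. So $J$ meets at most one team.
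\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:exchange}]
For a pair $\pi=(x,\omega)\in[m]^\nu\times[m]^\nu$ and a set $S\subseteq[\nu]$, let $\pi^S$ be the pair obtained by swapping $x_e$ with $\omega_e$ for every $e\in S$. Form an undirected graph on $W\times[m]^\nu$ by joining $\pi$ and $\pi^S$ whenever both are vertices and $|S|\ge(1-\delta)\nu$. Loops are allowed. Take a maximal matching, where a loop counts as an edge that covers one vertex.

Map each matched vertex to its partner and each unmatched vertex to itself. This is a bijection with $x'_e\in\{x_e,\omega_e\}$, and no matched vertex is exceptional. It remains to bound the density of the set $U$ of unmatched vertices in $[m]^\nu\times[m]^\nu$. By maximality, $U$ contains no edge and no loop.

Fix any $\pi\in[m]^\nu\times[m]^\nu$. Let $\mathcal F=\{S:\pi^S\in U\}$, viewed as a subset of $\{0,1\}^\nu$. We claim that $\dens(\mathcal F)\le\exp(-\delta^2\nu/2)$, and we may assume that $\mathcal F$ is nonempty. Any $S,S'\in\mathcal F$ satisfy $|S\triangle S'|<(1-\delta)\nu$, since otherwise $\pi^S$ and $\pi^{S'}$ would be joined. Let $f$ be the Hamming distance to $\mathcal F$. Then $f=0$ on $\mathcal F$, and $f>\delta\nu$ on the family $\overline{\mathcal F}=\{[\nu]\setminus S:S\in\mathcal F\}$, which has the same density as $\mathcal F$.

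If $\E f\ge\delta\nu/2$, then $f\le\E f-\delta\nu/2$ on $\mathcal F$. Otherwise, $f\ge\E f+\delta\nu/2$ on $\overline{\mathcal F}$. In both cases the bounded differences inequality proves the claim.

Finally, if $\pi$ and $S$ are uniform and independent, then $\pi^S$ is uniform. Hence $\dens(U)=\Pr[\pi^S\in U]\le\exp(-\delta^2\nu/2)$.
\end{proof}

\end{document}
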